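# Incoherence of Sparse Eigenfunction Bases Without Eigenfunction Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a short proof of the main theorem of Sinha and Belkin on semi-supervised learning with sparse eigenfunction bases. The theorem says that kernel eigenvectors computed from unlabeled data, once extended to the labeled data, form a design matrix that meets a sufficient condition for model selection by Lasso. The original analysis compares each extended eigenvector with a population eigenfunction. This comparison is unnecessary. The extended eigenvectors are exactly orthonormal on the unlabeled sample, so it is enough that the two samples have nearly the same second moment matrix in feature space. The one concentration inequality required is proved here from convexity. The argument improves the constants and needs neither an eigengap nor simple eigenvalues.

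## 1. Introduction

One way to exploit unlabeled examples is to learn a basis of functions from them, leaving only a few coefficients to be fitted from the labels. In (Sinha and Belkin 2009) the basis consists of Nyström extensions of selected eigenvectors of a Gaussian kernel matrix, and the coefficients are fitted by Lasso. The main result of that paper, its Theorem 3, states that with high probability the columns of the resulting design matrix are close enough to orthogonal for the model selection theory of (Zhao and Yu 2006) to apply.

The only earlier argument for this theorem that we know is the original one. It assumes that the leading eigenvalues are simple, and uses the spectral perturbation results of (Rosasco, Belkin, and De Vito 2008) to show that each basis function is close to a population eigenfunction. It deduces approximate orthonormality under the data distribution, and then passes to the labeled sample entry by entry with Hoeffding's inequality. Later analyses of semi-supervised regression on kernel eigenfunctions (Ji et al. 2012; Kim and Kim 2026; Seo, Kim, and Kim 2026) address prediction error, and they also assume an eigengap.

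In this paper we compare the labeled sample directly with the unlabeled sample. This removes the population eigenfunctions, the perturbation of spectral projections and the entrywise estimates. What remains is an application of the Cauchy–Schwarz inequality and a concentration bound for second moments. A bound of the latter kind already underlies the perturbation results used in the original argument, so no new tool replaces the discarded ones.

Section 2 fixes the setting. Section 3 states the original theorem, two lemmas and a strengthened theorem, and Section 4 concludes. Complete proofs are in the Appendix.

## 2. Semi-supervised Learning Framework

### 2.1 Outline of the idea

On the unlabeled points, a Nyström extension is a rescaled eigenvector of a symmetric matrix. The Gram matrix of the extensions on these points is therefore the identity, however unstable the individual eigenvectors may be. This fact is standard in kernel PCA (Schölkopf, Smola, and Müller 1998). It is used in (Guo and Zhou 2012) to solve an $L^1$ penalized problem in closed form when all the points are labeled, and it also appears in (Seo, Kim, and Kim 2026). We use it as the reference point for the Gram matrix on an independent labeled sample.

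### 2.2 The design matrix

Let the unlabeled points $z_1,\dots,z_u$ and the labeled points $x_1,\dots,x_l$ be independent draws from a distribution $\mathcal P$ on $\mathbb R^d$. The labels play no role in what follows. Put

$$k(x,z)=\exp\left(-\frac{\|x-z\|^2}{2\omega^2}\right),\qquad (K_u)_{ab}=\frac1u\,k(z_a,z_b).$$

Let $\lambda_1\ge\dots\ge\lambda_u$ be the eigenvalues of $K_u$, with orthonormal eigenvectors $v_1,\dots,v_u$. When $\lambda_i>0$, the Nyström extension of $v_i$ is

$$\psi_i(x)=\frac{1}{\lambda_i\sqrt u}\sum_{b=1}^u v_i(b)\,k(x,z_b).\tag{1}$$

The algorithm keeps the set $N_\epsilon$ of indices of the eigenvectors that do not change sign, up to a tolerance $\epsilon$. For our purposes $N_\epsilon$ may be any nonempty set of indices of positive eigenvalues, chosen measurably from the unlabeled sample. Write $N=\max N_\epsilon$. The design matrix is $\Psi=(\psi_i(x_a))_{a\le l,\ i\in N_\epsilon}$. Its Gram matrix and normalized Gram matrix are

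$$C_{ij}=\frac1l\sum_{a=1}^l\psi_i(x_a)\psi_j(x_a),\qquad C'_{ij}=\frac{C_{ij}}{C_{ii}}\qquad(i,j\in N_\epsilon).$$

For a model with $q\ge1$ nonzero coefficients, the condition to be established is that every $C_{ii}$ is positive and

$$\max_{i\ne j}|C'_{ij}|<\frac1{2q-1}.\tag{2}$$

Finally, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues, padded with zeros if necessary, of the operator $(L_Kf)(x)=\int k(x,z)f(z)\,d\mathcal P(z)$ on $L^2(\mathcal P)$. Let $g_N$ be its $N$th eigengap. Both $K_u$ and $L_K$ are positive semidefinite with trace one, so all their eigenvalues and eigengaps lie in $[0,1]$.

## 3. Analysis of the Algorithm

We first recall the statement to be proved.

**Theorem 1. (Sinha and Belkin 2009, Theorem 3)** *Assume that the $N$ largest eigenvalues of $L_K$ and of $K_u$ are simple and bounded away from zero. Let $\lambda$ be the $N$th largest eigenvalue and let $0<\delta<1$. If*

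$$u>\frac{2048\,q^2\log(2/\delta)}{g_N^2\,\lambda^2},$$

*then (2) holds with probability greater than $1-\delta-4\exp\left(-\frac{l\lambda^2}{50q^2}\right)$.*

Two points about this statement need care. First, "the $N$th largest eigenvalue" can be read as $\lambda_N$ or as $\mu_N$. We prove both versions. Second, $N$ and $\lambda$ generally depend on the unlabeled sample. In that case $\delta$ accounts for the draw of the unlabeled sample, and the exponential term accounts for the draw of the labeled sample given the unlabeled one. Theorem 2 below makes this explicit and also gives the unconditional form.

### 3.1 Brief Overview of the Analysis

Expanding $\exp(x^Tz/\omega^2)$ in a power series gives $k(x,z)=\varphi(x)^T\varphi(z)$, where

$$\varphi(x)=\left(e^{-\|x\|^2/2\omega^2}\,\frac{x^\alpha}{\omega^{|\alpha|}\sqrt{\alpha!}}\right)_{\alpha\in\{0,1,2,\dots\}^d}$$

is a unit vector in $\ell^2$. Let $\Phi(x)=\varphi(x)\varphi(x)^T$. We regard $\Phi(x)$ as an element of the Hilbert space of square summable matrices, and all matrix norms below are Frobenius norms. Thus $\langle\Phi(x),\Phi(z)\rangle=k(x,z)^2$ and $\|\Phi(x)\|=1$. The second moment matrices of the two samples and of $X\sim\mathcal P$ are

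$$M_x=\frac1l\sum_{a=1}^l\Phi(x_a),\qquad M_z=\frac1u\sum_{b=1}^u\Phi(z_b),\qquad M=\mathbb E\,\Phi(X).$$

The analysis has two steps: (1) a deterministic *finite sample* result, which bounds every entry of $C-I$ in terms of $\|M_x-M_z\|$, and (2) a *concentration* result, which places both $M_x$ and $M_z$ near $M$.

### 3.2 Finite Sample Results

**Lemma 1.** *For any two samples and all $i,j\in N_\epsilon$,*

$$|C_{ij}-I_{ij}|\le\frac{\|M_x-M_z\|}{\lambda_N}.$$

The right side does not depend on $i$ or $j$. No union bound over pairs of columns is needed, which is why $|N_\epsilon|$ will not appear in the failure probability.

### 3.3 Concentration Results

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent draws from $\mathcal P$. For every $t>0$,*

$$\mathbb P\left(\Big\|\frac1n\sum_{a=1}^n\Phi(X_a)-M\Big\|\ge t\right)\le2\exp\left(-\frac{nt^2}4\right).$$

This is a special case of the vector Hoeffding inequality of (Pinelis 1994), and such bounds for kernel second moments are well known (Zwald and Blanchard 2005; Rosasco, Belkin, and De Vito 2008). We claim no novelty for it, but we prove it so that no part of the work rests on a citation. The proof combines the hyperbolic cosine used by Pinelis with the chord argument of (Hoeffding 1963).

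The two lemmas give our result, which makes no assumption on multiplicities or gaps.

**Theorem 2.** *Let $q\ge1$ and $0<\delta<1$, and let $\lambda$ denote either $\lambda_N$ or $\mu_N$. There is an event $G$, determined by the unlabeled sample and of probability at least $1-\delta$, with the following property. For every unlabeled sample in $G$ that satisfies*

$$u\lambda^2\ge324\,q^2\log(2/\delta),\tag{3}$$

*we have*

$$\mathbb P\big(\text{(2) fails}\ \big|\ z_1,\dots,z_u\big)\le2\exp\left(-\frac{l\lambda^2}{36q^2}\right).\tag{4}$$

*Consequently, for every constant $\lambda_*>0$ that satisfies (3) in place of $\lambda$,*

$$\mathbb P\big(\lambda\ge\lambda_*\text{ and (2) fails}\big)\le\delta+2\exp\left(-\frac{l\lambda_*^2}{36q^2}\right).\tag{5}$$

Theorem 1 follows at once. Its hypothesis on $u$ implies (3), because $g_N\le1$ and $2048>324$. Its probability bound is weaker than ours, because $2e^{-s/36}<4e^{-s/50}$ for all $s\ge0$. When $\lambda$ is treated as a nonrandom quantity, take $\lambda_*=\lambda$ in (5).

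## 4. Conclusion

We have shown that incoherence of the eigenfunction design follows from its exact orthonormality on the unlabeled sample and from the closeness of two second moment matrices. The sufficient number of unlabeled examples drops from $2048q^2\log(2/\delta)/(g_N^2\lambda^2)$ to $324q^2\log(2/\delta)/\lambda^2$. The Gaussian kernel enters only through a measurable feature map into the unit ball of $\ell^2$, so the proof applies to any kernel with such a map.

The original route also shows that each $\psi_i$ approximates a particular population eigenfunction. That matters for interpreting the basis functions as clusters, and we do not reprove it. The incoherence theorem does not depend on it.

## Appendix

**Proof of Lemma 1.** For $i\in N_\epsilon$ put

$$w_i=\frac1{\lambda_i\sqrt u}\sum_{b=1}^uv_i(b)\,\varphi(z_b).$$

Then $\psi_i(x)=w_i^T\varphi(x)$ and $\|w_i\|^2=v_i^TK_uv_i/\lambda_i^2=1/\lambda_i\le1/\lambda_N$. By (1) and $K_uv_i=\lambda_iv_i$, we have $\psi_i(z_b)=\sqrt u\,v_i(b)$. Hence

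$$w_i^TM_xw_j=C_{ij},\qquad w_i^TM_zw_j=\frac1u\sum_{b=1}^u\psi_i(z_b)\psi_j(z_b)=v_i^Tv_j=I_{ij}.$$

Subtracting and applying the Cauchy–Schwarz inequality gives

$$|C_{ij}-I_{ij}|\le\|w_i\|\,\|w_j\|\,\|M_x-M_z\|\le\frac{\|M_x-M_z\|}{\lambda_N}.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $s$ be a fixed vector in a real Hilbert space, and let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\|\xi\|\le r$. Then

$$\|s+\xi\|^2\le R:=\|s\|^2+r^2+2\langle s,\xi\rangle.$$

The variable $R$ lies in the interval $[(\|s\|-r)^2,(\|s\|+r)^2]$, and its mean is the midpoint of that interval. The function $\cosh\sqrt y=\sum_{m\ge0}y^m/(2m)!$ is increasing and convex for $y\ge0$. Bounding it by its chord over the interval gives

$$\mathbb E\cosh\|s+\xi\|\le\mathbb E\cosh\sqrt R\le\frac{\cosh(\|s\|-r)+\cosh(\|s\|+r)}2=\cosh\|s\|\,\cosh r.\tag{6}$$

Now let $\xi_a=\frac t2(\Phi(X_a)-M)$. These vectors are independent and have mean zero. Their norms are at most $r=t/\sqrt2$, because

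$$\|\Phi(x)-M\|^2=1-2\,\mathbb E\,k(x,X)^2+\|M\|^2\le2.$$

Applying (6) to each summand in turn, conditionally on the preceding ones, we get

$$\mathbb E\cosh\|\xi_1+\dots+\xi_n\|\le(\cosh r)^n\le e^{nr^2/2}=e^{nt^2/4}.$$

On the event in the lemma we have $\|\xi_1+\dots+\xi_n\|\ge nt^2/2$, so the hyperbolic cosine is at least $\frac12e^{nt^2/2}$. Markov's inequality completes the proof. $\blacksquare$

**Proof of Theorem 2.** Let

$$G=\left\{\|M_z-M\|<2\sqrt{\log(2/\delta)/u}\right\}.$$

By Lemma 2, $\mathbb P(G)\ge1-\delta$. Fix an unlabeled sample in $G$ that satisfies (3). Then $\lambda$ is a fixed positive number and $\|M_z-M\|<\lambda/(9q)$.

We claim that $\lambda_N\ge8\lambda/9$. There is nothing to prove if $\lambda=\lambda_N$, so suppose that $\lambda=\mu_N$. For a compact operator $S$, the operators $S^*S$ and $SS^*$ have the same nonzero eigenvalues, with multiplicities. The map $w\mapsto w^T\varphi(\cdot)\in L^2(\mathcal P)$ gives the pair $M,L_K$, and the map $w\mapsto(w^T\varphi(z_b)/\sqrt u)_{b\le u}\in\mathbb R^u$ gives the pair $M_z,K_u$. Every unit vector $w$ in the span of the first $N$ eigenvectors of $M$ therefore satisfies

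$$w^TM_zw\ge\mu_N-\|M_z-M\|\ge8\lambda/9,$$

and the max–min principle proves the claim. (This step is Weyl's inequality.)

The labeled sample is independent of the unlabeled one. By Lemma 2, $\|M_x-M\|<\lambda/(3q)$ except with conditional probability at most $2\exp(-l\lambda^2/(36q^2))$. When this inequality holds, Lemma 1 gives, for all $i,j\in N_\epsilon$,

$$|C_{ij}-I_{ij}|<\frac{\lambda/(3q)+\lambda/(9q)}{8\lambda/9}=\frac1{2q}.$$

Thus $C_{ii}>1-\frac1{2q}>0$, and for $i\ne j$,

$$|C'_{ij}|<\frac{1/(2q)}{1-1/(2q)}=\frac1{2q-1}.$$

This proves (4). To obtain (5), integrate (4) over $G\cap\{\lambda\ge\lambda_*\}$, where (3) holds, and add $\mathbb P(G^c)\le\delta$. $\blacksquare$
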